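\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Conf}{\operatorname{Conf}}
\newcommand{\df}{d_{\mathrm{form}}}
\newcommand{\eps}{\varepsilon}

\title{Persistence Time Series Determine Swarm Formations\\ and Their Interaction Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does the persistence time series of a swarm determine the swarm when the
rule that moves it is unknown? We consider $n$ agents in $\R^d$ or on the
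sphere $\Sph^d$, $d\ge2$, that approach consensus under a real-analytic
pairwise interaction law. Only their unlabeled zero-dimensional
Vietoris--Rips diagrams are observed. We prove a dichotomy. Under linear
consensus in Euclidean space, later diagrams add no geometric information
to the first. For every other law and all sufficiently large $n$, the
diagrams of one generic trajectory, at any infinite set of times, determine
both the formation and the law. The formation is determined globally, up to
isometry and relabeling, and the law is determined among all analytic laws.
For each $n\ge3$ the same conclusion holds whenever a finite jet of the law
avoids an algebraic hypersurface. Within a compact analytic family of laws,
finitely many diagrams suffice and recovery is H\"older stable. The proof
linearizes the flow at consensus, locates a pair of agents from its response
to high moments of the swarm, and uses a transcendence-degree count to
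assemble the unlabeled spanning tree.
\end{abstract}

\section{Introduction}\label{sec:intro}
Persistent homology is a common way to summarize collective motion. One
computes a barcode from the agents' positions at each time and treats the
resulting series, or its Betti-number contour plot, as a signature of the
group \cite{topaz}. Such signatures are used to compare models with
experiments \cite{ulmer} and to estimate interaction parameters
\cite{bhaskar,giusti}. These applications presuppose that the signature
retains the quantities being inferred. This paper determines, for
first-order analytic consensus models with many agents, when it does.

\subsection{Two unknowns behind one summary}
The zero-dimensional diagram $D_0(x)$ of an $n$-point configuration $x$
lists the $n-1$ edge lengths of a minimum spanning tree (MST), up to a
fixed scale convention. It does not say which agents an edge joins or which
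edges meet. In dimension $d\ge2$, a generic configuration of three or more
points can be deformed continuously without changing its diagram.

Bailey \cite{bailey} showed that motion can remove this freedom. For
constant-coupling consensus on $\Sph^2$, two close snapshots determine a
generic formation within a small neighborhood, provided the vector field is
known exactly. That paper leaves open global recovery, unknown coupling,
and other dynamics.

These questions are linked. If the law is unknown, a wrong formation might
reproduce the data by moving under a wrong law, and an unknown function has
infinitely many parameters with which to compensate. A rank calculation at
the true formation cannot exclude this. The rival may be far away, may have
a different spanning tree, and need not be generic.

\subsection{The class of models and the main results}
Fix $d\ge2$. Let $M$ be $\R^d$, with $\kappa=0$, or the unit sphere
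$\Sph^d\subset\R^{d+1}$, with $\kappa=1$. Squared chord lengths range over
$I=[0,\infty)$ or $I=[0,4]$, respectively. A \emph{law} is a function
$\phi$ on $I$, real-analytic on a neighborhood of $I$, with $\phi(0)>0$. It
generates the flow
\begin{equation}\label{eq:flow}
 \dot x_i=\frac1n\sum_{l=1}^n\phi(|x_i-x_l|^2)\,\Pi_i(x_l-x_i),
 \qquad \Pi_i=\mathrm{Id}-\kappa\,x_ix_i^{\mathsf T}.
\end{equation}
Write $x^\phi(t)$ for the trajectory starting at $x$, and $\Conf_n(M)$ for
the configurations of $n$ distinct points. The \emph{consensus basin}
$\mathcal B_n(\phi)\subset\Conf_n(M)$ consists of the configurations whose
trajectory exists for all $t\ge0$ and has diameter tending to zero. It is
open and nonempty.

For a positive law on $\R^d$ the basin is all of $\Conf_n(\R^d)$, because
the convex hull shrinks and the variance then decays exponentially. This
includes the kernels $e^{-\beta u}$ and $(1+u)^{-\beta}$. For a positive
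nonincreasing law on $\Sph^d$ the basin has full measure
\cite[Theorem~13]{markdahl}; see also \cite[Theorem~1]{criscitiello}. This
includes constant laws, which give the model of \cite{bailey}, and
$e^{-\beta u}$ with $\beta>0$, which gives unnormalized self-attention
dynamics.

A \emph{rival} is a law $\psi$ together with a configuration
$y\in\Conf_n(M)$ whose $\psi$-trajectory exists for all $t\ge0$. We call
$(\phi,x)$ \emph{identifiable} if every rival satisfying
\[
 D_0(y^\psi(t))=D_0(x^\phi(t))\quad\text{for infinitely many }t\ge0
\]
has $\psi=\phi$ and $y$ congruent to $x$. Congruent means that all pairwise
distances agree after relabeling. The times may fill a short interval, or
they may be $0,1,2,\ldots$. There are three results.
\begin{enumerate}
\item \textbf{Global recovery for every law but the linear Euclidean one.}
Theorem~\ref{thm:main} is the main result. Unless $M=\R^d$ and $\phi$ is
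constant, there is an $n_0$ such that, for every $n\ge n_0$, the pair
$(\phi,x)$ is identifiable for all $x$ in an open dense full-measure subset
of $\mathcal B_n(\phi)$. In the excluded case generic formations are not
identifiable for any $n\ge3$. No genericity is required of the law, and
none of the rival.

\item \textbf{Recovery at every swarm size.}
Theorem~\ref{thm:alln} gives the same conclusion for each $n\ge3$, provided
finitely many Taylor coefficients of $\phi$ avoid an algebraic
hypersurface. Here the rival may even move in a space of different
dimension.

\item \textbf{Finite sampling and stability.}
Corollary~\ref{cor:finite} treats a law known only to lie in a compact
analytic family. Finitely many diagrams then determine its parameters and
the formation. Every model that nearly fits those diagrams is close to the
true one, with a H\"older bound.
\end{enumerate}

The mechanism is as follows. Near consensus, each squared distance is a
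convergent series in $e^{-2\phi(0)t}$. Each coefficient is a polynomial in
the limiting rescaled positions of the two agents and in finitely many
moments of the limiting shape. We show that, for generic moments, finitely
many coefficients locate the two agents. The moments and the Taylor
coefficients of the rival law are unknown, but the number that enter does
not grow with $n$. In a large swarm they therefore leave some three-edge
path of the MST algebraically unconstrained. That path forces an isometry
between the two shapes.

\subsection{Relation to prior work}
The closest result is the local theorem of \cite{bailey}. It needs only two
snapshots and holds for every $n\ge3$. We use more snapshots, and obtain
global uniqueness in every dimension $d\ge2$ with the law unknown. Pineda
Montoya, Gallego Gonz\'alez, Porras Barrera, and R\'ua Mu\~noz
\cite{pineda} characterize when lower-star persistence along a known heat
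flow on a graph determines the initial signal. They also match unlabeled
values by a pigeonhole argument and separate decay rates at late times.
Their evolution is linear and given, whereas our information comes from an
unknown nonlinearity.

For a single point cloud, Beers, Harrington, Leygonie, Lim, and Theran
\cite{beers} prove generic identifiability from the barcodes in all degrees
when an associated graph is globally rigid. They build on unlabeled global
rigidity \cite{gtt}. A tree with at least two edges is flexible, so these
results do not apply to $H_0$ alone. We borrow from rigidity theory the
practice of arguing at configurations with algebraically independent
coordinates.

Nonparametric inference of interaction kernels has been developed for fully
observed, labeled trajectories \cite{lu}, including identifiability on
manifolds \cite{tang}. Zhang and Lu \cite{zhang} show that linear consensus
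is unobservable when two or more agents are hidden, which parallels our
exceptional case. Takens' theorem \cite{takens} concerns a generic system
and a generic observable, and recovers the state space up to
diffeomorphism. Here both are prescribed, and the conclusion is metric. The
finiteness argument in Section~\ref{sec:finite} is of a kind familiar from
analytic parameter identification \cite{sontag}.

\subsection{Scope and organization}
The results are uniqueness and stability theorems for trajectories that
reach consensus. They do not supply an efficient reconstruction algorithm.
Section~\ref{sec:setting} reduces the problem to polynomial equations.
Section~\ref{sec:structural} proves the structural theorem for one pair of
agents, and Section~\ref{sec:global} deduces the dichotomy.
Sections~\ref{sec:alln} and~\ref{sec:finite} treat small swarms and finite
sampling. Section~\ref{sec:scope} records obstructions and open questions.

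\section{Consensus geometry and persistence}\label{sec:setting}
\subsection{Diagrams and spanning trees}
As in \cite{bailey}, the finite deaths of $D_0(x)$ are half the geodesic
edge lengths of an MST. Thus $D_0(x)$ is equivalent to the multiset of the
numbers $u_{ij}=|x_i-x_j|^2$ over the MST edges. Put $\nu=\binom n2$ and
$u(x)=(u_{ij})_{i<j}\in\R^\nu$, with the convention $u_{ii}=0$.

Call a spanning tree \emph{admissible} if its degrees are at most
$\Delta=3^d$. Every MST of distinct points of $M$ is admissible. Indeed, two
MST edges at a vertex are no longer than the third side of their triangle.
The exponential map of $M$ is $1$-Lipschitz, so they meet at an angle of at
least $\pi/3$. A volume comparison allows at most $3^d$ unit vectors at
mutual distances at least one.

Say that a rival $(\psi,y)$ \emph{imitates} $(\phi,x)$ at time $t$ if some
admissible tree on $y^\psi(t)$ has the same multiset of edge lengths as an
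MST of $x^\phi(t)$. Equality of diagrams implies imitation, and we use
nothing more.

\subsection{Coordinates at consensus}
Write $\lambda=\phi(0)$ and
$\hat\phi(u)=\phi(u)/\lambda=1+\sum_{k\ge1}a_ku^k$. In both geometries,
\[
 2(x_i-x_j)\cdot\Pi_i(x_l-x_i)
 =-\bigl(u_{ij}+u_{il}-u_{jl}-\tfrac\kappa2u_{ij}u_{il}\bigr).
\]
Hence the squared distances satisfy the closed system
\begin{equation}\label{eq:dist}
 \dot u_{ij}=-2\lambda\Bigl(u_{ij}+\frac1n\sum_{l=1}^n
 H(u_{ij},u_{il},u_{jl})\Bigr),
\end{equation}
where $\chi(u)=\hat\phi(u)(1-\kappa u/2)-1$ and
\begin{equation}\label{eq:H}
 H(X,Y,Z)=\tfrac12X\bigl(\chi(Y)+\chi(Z)\bigr)
 +\tfrac12(Y-Z)\bigl(\hat\phi(Y)-\hat\phi(Z)\bigr).
\end{equation}
The series $H$ has no constant or linear term. The same computation applies
when the weights $1/n$ are replaced by any weights with sum one.

The linear part of \eqref{eq:dist} at the origin is $-2\lambda\,\mathrm{Id}$,
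which is nonresonant and in the Poincar\'e domain. By Poincar\'e's
linearization theorem \cite[\S24]{arnold}, an analytic germ
$\Phi(w)=w+O(|w|^2)$ conjugates the linear flow to \eqref{eq:dist}. Every
solution that tends to zero therefore has the form
\begin{equation}\label{eq:poincare}
 u(t)=\Phi(\sigma w)\quad\text{for large }t,\qquad \sigma=e^{-2\lambda t}.
\end{equation}
For $x\in\mathcal B_n(\phi)$ let $w(x)$ be the corresponding vector. Let
$\delta$ be the generic rank of the distance map $u$. It equals
$nd-\binom{d+1}2$ if $n>d$ and $\nu$ otherwise, both on $\R^d$ and on
$\Sph^d$.

\begin{lemma}[Limiting shape]\label{lem:shape}
The map $x\mapsto w(x)$ is analytic and has rank $\delta$ on a dense open
subset of $\mathcal B_n(\phi)$. The pair $(\phi,w(x))$ determines $u(x)$.
Moreover, $w(x)=u(z)$ for some $z\in\Conf_n(\R^d)$.
\end{lemma}

\begin{proof}
On the open basin of the origin for \eqref{eq:dist}, the formula
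$w=e^{2\lambda t}\Phi^{-1}(u(t))$, with $t$ large, defines an injective local
analytic diffeomorphism. This proves the first two assertions.

The vectors $\sigma^{-1/2}(x_i(t)-x_1(t))$ are bounded, and their components
normal to $M$ at $x_1(t)$ are $O(\sigma^{1/2})$. A subsequential limit is a
configuration $z$ in a copy of $\R^d$ with $u(z)=w$. The triangle inequality
gives $(u_{il}-u_{jl})^2\le4u_{ij}\|u\|_\infty$, so
$H(u_{ij},u_{il},u_{jl})=O(\sigma u_{ij})$. Thus the time derivative of
$\log(u_{ij}/\sigma)$ is integrable on $[0,\infty)$, and $w_{ij}>0$.
\end{proof}

Put $\theta=\sigma\,\partial/\partial\sigma$. The series
$U_{ij}=\Phi_{ij}(\sigma w)$ satisfy
\begin{equation}\label{eq:recursion}
 (\theta-1)U_{ij}=\frac1n\sum_lH(U_{ij},U_{il},U_{jl}).
\end{equation}
Write $U_e=\sum_{k\ge0}\sigma^{k+1}\Phi_{e,k}(w;a)$ for a pair $e=\{i,j\}$.
Starting from $\Phi_{e,0}=w_e$, equation \eqref{eq:recursion} determines
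$\Phi_{e,k}$ as a polynomial over $\Q$ in $w,a_1,\ldots,a_k$. For $k\ge1$,
\begin{equation}\label{eq:top}
 \Phi_{e,k}(w;a)=\frac{a_k}{2nk}W_e(k)
 +(\text{a polynomial in }w,a_1,\ldots,a_{k-1}),
\end{equation}
where
\begin{equation}\label{eq:W}
 W_{ij}(k)=\sum_l\Bigl[w_{ij}(w_{il}^k+w_{jl}^k)
 +(w_{il}-w_{jl})(w_{il}^k-w_{jl}^k)\Bigr].
\end{equation}
Every summand is nonnegative. For a configuration of distinct points,
$W_e(k)>0$.

\subsection{Reduction to finitely many polynomial equations}
Let $z,z'\in\Conf_n(\R^d)$, and let $a,b$ be real coefficient sequences. A
\emph{$K$-match} from $(a,z)$ to $(b,z')$ is a bijection $e\mapsto e'$
between the edges of two admissible trees $T,T'$ such that
\begin{equation}\label{eq:match}
 \Phi_{e,k}(u(z);a)=\Phi_{e',k}(u(z');b)
 \qquad(e\in T,\ 0\le k\le K).
\end{equation}
It involves only the first $K$ terms of $a$ and $b$. It is \emph{trivial} if,
after relabeling $z'$, we have $u(z')=u(z)$ and $e'=e$ for all $e\in T$.

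\begin{proposition}[Algebraic criterion]\label{prop:reduce}
Fix $\phi$, $n$, and $K$. Suppose that, for a dense set of
$z\in\Conf_n(\R^d)$, every $K$-match from $(a,z)$ is trivial. Then there is
an open dense full-measure set $\mathcal U\subset\mathcal B_n(\phi)$ with the
following property. If $x\in\mathcal U$ and a rival $(\psi,y)$ imitates
$(\phi,x)$ at infinitely many times, then $\psi=\phi$ and $y$ is congruent
to $x$.

If the hypothesis holds with $z'$ of arbitrary dimension and $T'$ of
arbitrary degree, the conclusion holds for rivals in every $\R^{d'}$ when
$\kappa=0$, and in every $\Sph^{d'}$ when $\kappa=1$.
\end{proposition}

\begin{proof}
Let $E$ be the set of $z$ that admit a nontrivial $K$-match. It is
semialgebraic by the Tarski--Seidenberg theorem \cite{bcr}. For the last
assertion of the proposition, take $z'$ in $\R^{n-1}$, which loses nothing.
The set $E$ is invariant under isometries and has empty interior.

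The configurations of maximal affine span map onto a $\delta$-dimensional
manifold under $u$, and the others map to a set of lower dimension. If
$u(E)$ had dimension $\delta$, it would contain an open part of that
manifold, and $E=u^{-1}(u(E))$ would have interior. Hence $u(E)$ lies in a
real algebraic set $V$ of dimension less than $\delta$. Put
$\mathcal U=\{x:w(x)\notin V\}$. By Lemma~\ref{lem:shape}, its complement is
the zero set of an analytic function and has empty interior. It is
therefore closed and null in $\mathcal B_n(\phi)$.

Let $(\psi,y)$ imitate $(\phi,x)$ at infinitely many times, with
$x\in\mathcal U$. There are finitely many trees and edge bijections, so one
choice satisfies $u_e(x^\phi(t))=u_{e'}(y^\psi(t))$ for all $e\in T$ at
infinitely many times. If these times are bounded, analyticity gives
equality for all $t\ge0$. In either case equality holds along a sequence
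$t_j\to\infty$.

Since $T'$ is connected, the diameter of $y^\psi(t_j)$ tends to zero. The
origin attracts a neighborhood of itself, so $y\in\mathcal B_n(\psi)$. The
entries of $w(x)$ and $w(y)$ are positive, so comparison of decay rates
gives $\psi(0)=\phi(0)$. The two sides are now analytic functions of the same
variable $\sigma$ near zero, by \eqref{eq:poincare}, and agree on a sequence
tending to zero. Thus \eqref{eq:match} holds for \emph{every} $k$, where
$z,z'$ are the limiting shapes and $b$ is the coefficient sequence of
$\hat\psi$.

Because $w(x)\notin V$, the match is trivial. Relabel so that $w(y)=w(x)$
and $e'=e$. Equation \eqref{eq:top} and $W_e(k)>0$ give $b_k=a_k$ for all
$k$ by induction. Hence $\psi=\phi$, and Lemma~\ref{lem:shape} gives
$u(y)=u(x)$.
\end{proof}

\section{The structural theorem for a pair of probes}\label{sec:structural}
We now separate two agents from the swarm that drives them. Normalize
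$\phi(0)=1$. Let $\mu$ be a linear functional on polynomials in
$\zeta\in\R^d$, with $\mu(1)=1$ and moments $\mu_\alpha=\mu(\zeta^\alpha)$.
Positivity is not required. Define a formal series
\[
 U(p,q)=\sum_{k\ge0}\sigma^{k+1}P_k(p,q;\mu),\qquad P_0=|p-q|^2,
\]
by the recursion
\begin{equation}\label{eq:probe}
 (\theta-1)U(p,q)=\mu\bigl[H(U(p,q),U(p,\zeta),U(q,\zeta))\bigr].
\end{equation}
We write $P_k^a$ when the law must be displayed. If $\mu_z$ is the empirical
measure of $z$, comparison with \eqref{eq:recursion} gives
\begin{equation}\label{eq:link}
 \Phi_{ij,k}(u(z);a)=P^a_k(z_i,z_j;\mu_z).
\end{equation}

Induction on $k$ gives the following properties. Each $P_k$ is a polynomial
over $\Q$ in $p,q,a_1,\ldots,a_k$ and the moments. It is unchanged when one
isometry is applied to $p$, $q$, and $\mu$. It is homogeneous of weight
$2k+2$ when $p,q$ have weight one and $\mu_\alpha$ has weight $|\alpha|$. It
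is symmetric in $p,q$, and it vanishes at $p=q$ because $H(0,Y,Y)=0$. By
symmetry it vanishes there to second order. Consequently $P_k$ involves only
moments of degree at most $2k$.

Let $\Bbbk=\Q(a_1,a_2,\ldots)$, a countable field. Dot products and
$|\cdot|^2$ are extended bilinearly to $\C^d$.

\begin{theorem}[A distance history locates its endpoints]\label{thm:probe}
Let $\phi$ be a law, nonconstant if $\kappa=0$. There is an integer $K$ with
the following property. If the coordinates of $p,q$ and the moments
$\mu_\alpha$, $1\le|\alpha|\le2K$, are algebraically independent over
$\Bbbk$, then the only solutions $(p',q')\in\C^{2d}$ of
\begin{equation}\label{eq:probeeq}
 P_k(p',q';\mu)=P_k(p,q;\mu)\qquad(0\le k\le K)
\end{equation}
are $(p,q)$ and $(q,p)$.
\end{theorem}

The proof computes how $P_k$ depends on its highest moments and shows that
this dependence persists for infinitely many $k$.

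\subsection{The response to high moments}
Consider one passive agent attracted to a fixed point $o\in M$. Let $r$ be
its geodesic distance from $o$ and $\rho$ its squared chord distance. Put
$(S,C)=(r,1)$ if $\kappa=0$ and $(S,C)=(\sin r,\cos r)$ if $\kappa=1$. With
$s=e^{-t}$, so that $\sigma=s^2$, the motion obeys
\begin{equation}\label{eq:radial}
 s\,\frac{dr}{ds}=\phi(\rho)\,S.
\end{equation}
Linearization in one variable gives a unique analytic solution
$r(s)=s+O(s^3)$, and it is odd. Along this solution define four convergent
series in $\sigma$:
\[
 A=S^2\phi'(\rho),\quad B_1=sS\chi'(\rho),\quad
 B_2=sSC\phi'(\rho),\quad B_3=sS^3\phi''(\rho).
\]
Set $v=p-q$ and $m=(p+q)/2$, and put
\[
 \Gamma(v,m;\omega)=B_1|v|^2(m\cdot\omega)+2B_2(m\cdot v)(v\cdot\omega)
 +2B_3(m\cdot\omega)(v\cdot\omega)^2.
\]

\begin{lemma}[Response formula]\label{lem:response}
There are polynomials $L_k(\zeta;p,q)$ over $\Bbbk$, having only terms of
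degrees $2k-1$ and $2k$ in $\zeta$, with the following properties. If
$k\ge2$ and the first moments of $\mu$ vanish, then $P_k-\mu(L_k)$ involves
only moments of degree at most $2k-2$. For each unit vector $\omega\in\R^d$,
\begin{equation}\label{eq:response}
 \sum_{k\ge1}k\sigma^kL_k(\omega;p,q)
 =\chi(\rho)|v|^2+2A\,(v\cdot\omega)^2-2\Gamma(v,m;\omega).
\end{equation}
\end{lemma}

\begin{proof}
With $\delta_0$ the point mass at the origin, define
\[
 L_k=\sum_{|\alpha|\in\{2k-1,2k\}}\zeta^\alpha\,
 \frac{\partial P_k}{\partial\mu_\alpha}\Big|_{\mu=\delta_0}.
\]
In a monomial of $P_k$ containing a moment of degree at least $2k-1$, the
other factors have weight at most three, of which $p,q$ supply at least two.
Any further moment is therefore a first moment. This proves the first
assertion.

Take $\mu=(1-\eps)\delta_0+\eps\delta_\omega$ and write
$U=U^0+\eps U^1+O(\eps^2)$. Let $O_j$ denote terms of degree at least $j$ in
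$(p,q)$. By homogeneity,
$U^1=\sum_k\sigma^{k+1}L_k(\omega;p,q)+O_4$. The series $U(p,q)$, $U(p,0)$,
and $U(q,0)$ are all $O_2$, so the atom at the origin contributes $O_4$ to
\eqref{eq:probe}. Hence $U^0(p,q)=\sigma|v|^2+O_4$ and
\begin{equation}\label{eq:U1}
 (\theta-1)U^1=H(\sigma|v|^2,Y,Z)+O_4,
 \qquad Y=U^0(p,\omega),\quad Z=U^0(q,\omega).
\end{equation}

Identify $\R^d$ with $T_oM$, taking $o=0$ if $\kappa=0$. The points
$\xi(p)=\exp_o\bigl(r(s|p|)\,p/|p|\bigr)$ move as passive agents attracted to
$o$. By the weighted form of \eqref{eq:dist}, their squared distances solve
\eqref{eq:probe} for $\mu=\delta_0$. Uniqueness in the recursion gives
$U^0(p,q)=|\xi(p)-\xi(q)|^2$. Since
\[
 \xi(p)=(1-\kappa\sigma|p|^2/2)\,o+sp+O_3,\qquad \xi(\omega)=Co+S\omega,
\]
we have $U^0(p,\omega)=\rho-2sS(p\cdot\omega)+\sigma C|p|^2+O_3$. Thus
\begin{align*}
 \bar Y:=\tfrac12(Y+Z)&=\rho-2sS(m\cdot\omega)+O_2,\\
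 Y-Z&=-2sS(v\cdot\omega)+2\sigma C(m\cdot v)+O_3.
\end{align*}
Modulo $O_4$, the right side of \eqref{eq:U1} is
$\sigma|v|^2\chi(\bar Y)+\frac12\phi'(\bar Y)(Y-Z)^2$. Substituting the two
expansions and dividing by $\sigma$ gives \eqref{eq:response}.
\end{proof}

\subsection{The response does not terminate}
In the rest of this section, ``polynomial'' applied to $A$, the $B_j$, or
their combinations means polynomial in $\sigma$.

\begin{lemma}\label{lem:tails}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\kappa=1$. Then $B_1$ is not a polynomial. If $\phi$ is
nonconstant, then $A$ is not a polynomial, and $B_1+2B_2$ and $B_3$ are not
both polynomials.
\item Let $\kappa=0$ and let $\phi$ be nonconstant. Then $B_1=B_2$, and
$B_1$ and $B_3$ are not both polynomials. If $A$ is a polynomial, no
nontrivial complex linear combination of $B_1$ and $B_3$ is a polynomial.
\end{enumerate}
\end{lemma}

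\begin{proof}
(a) The radial vector field vanishes at $r=0$ and $r=\pi$. Hence $r(s)$
continues analytically to all $s>0$, with values in $(0,\pi)$. The functions
$A$ and $B_j/s$ are then bounded on $[0,\infty)$ and vanish at $s=0$. So $A$,
or a linear combination of the $B_j$, is a polynomial only if it is zero.

We have $B_1\ne0$ because $\chi(0)=0$ and $\chi(2)=-1$. Let $\phi$ be
nonconstant. Then $A\ne0$. If $B_3=0$, then $\phi=1+a_1u$ with $a_1\ne0$, and
\[
 B_1+2B_2=sS\bigl(3a_1-\tfrac12-2a_1\rho\bigr)\ne0.
\]

(b) Here $\chi'=\phi'$ and $C=1$, so $B_1=B_2$. Both $A$ and $B_1$ are
nonzero. Put $F=\phi(\rho)$ and $g=r/s$. Equation \eqref{eq:radial} says
$\theta\rho=F\rho$, and differentiation gives
\begin{gather}
 A=\theta F/F,\qquad F=1+2\,\theta g/g,\qquad gB_1=A,\label{eq:id1}\\
 F(B_1+2B_3)=2\theta B_1-B_1,\qquad gB_3=\theta A/F-A.\label{eq:id2}
\end{gather}

Suppose that $B_1$ and $B_3$ are polynomials. Since $2\theta B_1-B_1\ne0$,
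the function $F$ is rational. So are $A$ and $g=A/B_1$. At infinity,
$\theta g/g$ tends to an integer, so $F(\infty)$ is an odd integer. In
particular it is nonzero. As $F$ is nonconstant and $F(0)=1$, it has a zero
$\sigma_0\in\C\setminus\{0\}$. Then $A=\theta F/F$ has a pole at $\sigma_0$.
Hence $g=A/B_1$ has a pole there, and so does $F=1+2\theta g/g$. This is a
contradiction.

Suppose next that $A$ is a polynomial. Since $A(0)=0$, \eqref{eq:id1} gives
$F=e^Q$ for a nonconstant polynomial $Q$. It also gives $g=e^G$, where
$2\theta G=e^Q-1$, so $G$ is entire and transcendental. If
$c_1B_1+c_3B_3=R$ is a polynomial, then \eqref{eq:id1}--\eqref{eq:id2} give
\[
 (c_1-c_3)A+c_3(\theta A)e^{-Q}=Re^G.
\]
The left side is entire of finite order. If $R\ne0$, then $e^G$ has finite
order, which by Hadamard's theorem forces $G$ to be a polynomial. Hence
$R=0$. Since $e^{-Q}$ is not rational and $\theta A\ne0$, we get $c_3=0$ and
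then $c_1=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:probe}}
Choose real $p,q,\mu$ such that the coordinates of $p,q$ and \emph{all}
moments of positive degree are algebraically independent over $\Bbbk$. It
suffices to show that \eqref{eq:probeeq}, imposed for all $k$, has only the
two stated solutions. Hilbert's basis theorem then gives a finite $K$. An
automorphism of $\C$ over $\Bbbk$ transfers the conclusion to every other
algebraically independent choice of the finitely many numbers involved.

Translate so that the first moments vanish. This is an invertible triangular
change of variables, so $p,q$ and the moments of degree at least two remain
algebraically independent. Let $(p',q')$ solve all the equations, and define
$v',m'$ accordingly. The equation for $k=0$ gives $|v'|^2=|v|^2\ne0$.

Let $\F_k$ be generated over $\Bbbk$ by $p,q$ and the moments of degree at
most $2k$. The transcendence degree of $\F_k(p',q')$ over $\F_k$ is
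nonincreasing in $k$, so it is eventually constant. For all large $k$, the
moments of degrees $2k-1$ and $2k$ are therefore algebraically independent
over $\F_{k-1}(p',q')$. By Lemma~\ref{lem:response}, the $k$th equation is an
affine relation among these moments over that field. Its coefficients must
vanish, so $L_k(\,\cdot\,;p',q')=L_k(\,\cdot\,;p,q)$ for all large $k$.
Separating the even and odd parts of \eqref{eq:response} in $\omega$, we find
that
\begin{equation}\label{eq:poly}
 A\bigl[(v\cdot\omega)^2-(v'\cdot\omega)^2\bigr]
 \quad\text{and}\quad
 \Gamma(v,m;\omega)-\Gamma(v',m';\omega)
\end{equation}
are polynomials for every unit $\omega$. We must show that $m'=m$ and
$v'=\pm v$. By Lemma~\ref{lem:tails}, the following three cases are
exhaustive.

\paragraph{Case 1: $A$ is not a polynomial.}
The first expression in \eqref{eq:poly} gives $v'=\pm v$. Exchange $p'$ and
$q'$ if necessary so that $v'=v$. Let $h$ be the real or the imaginary part
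of $m-m'$. Then $\Gamma(v,h;\omega)$ is a polynomial for every unit $\omega$.

If $B_1$ is a polynomial, Lemma~\ref{lem:tails} shows that $\kappa=0$, that
$B_2$ is a polynomial, and that $B_3$ is not. Then
$(h\cdot\omega)(v\cdot\omega)^2$ vanishes identically, so $h=0$. If $B_1$ is
not a polynomial, taking $\omega\perp v$ shows that $h=\tau v$ for a scalar
$\tau$. Now
\[
 \Gamma(v,\tau v;\omega)
 =\tau|v|^2(v\cdot\omega)(B_1+2B_2)+2\tau(v\cdot\omega)^3B_3.
\]
Since $d\ge2$, the number $v\cdot\omega$ ranges over an interval. Hence
$\tau(B_1+2B_2)$ and $\tau B_3$ are both polynomials, and
Lemma~\ref{lem:tails} gives $\tau=0$.

\paragraph{Case 2: $\kappa=0$ and $A$ is a polynomial.}
The series $B_1=B_2$ and $B_3$ are linearly independent modulo polynomials.
The coefficient of $B_3$ in \eqref{eq:poly} therefore vanishes:
\[
 (m\cdot\omega)(v\cdot\omega)^2=(m'\cdot\omega)(v'\cdot\omega)^2.
\]
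By homogeneity this is an identity of cubic forms. The vectors $m$ and $v$
are linearly independent, so unique factorization gives $v'=cv$. The equality
$|v'|^2=|v|^2$ gives $c=\pm1$, and then $m'=m$.

\paragraph{Case 3: $\kappa=1$ and $\phi\equiv1$.}
Here $B_2=B_3=0$ and $B_1$ is not a polynomial, so \eqref{eq:poly} gives
$m'=m$. To recover $v$ we use the M\"obius structure of this model
\cite{lipton}, in a form that follows directly from \eqref{eq:probe}.

We have $H=-X(Y+Z)/4$. Define $\ell(p)=1+O(\sigma)$ by
$\theta\log\ell(p)=\frac14\mu[U(p,\zeta)]$. Then
\[
 U(p,q)=\frac{\sigma|p-q|^2}{\ell(p)\ell(q)},\qquad
 \theta\ell(p)=\frac\sigma4\,\mu\Bigl[\frac{|p-\zeta|^2}{\ell(\zeta)}\Bigr].
\]
Thus $\ell(p)=\ell(0)+\beta\cdot p+\gamma|p|^2$ for series $\beta,\gamma$ in
$\sigma$, and
\[
 \ell(p)\ell(q)=\bigl(\ell(m)+\gamma|v|^2/4\bigr)^2
 -\tfrac14\bigl(v\cdot\nabla\ell(m)\bigr)^2.
\]
It follows that $(v'\cdot\nabla\ell(m))^2=(v\cdot\nabla\ell(m))^2$. Since
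$\C[[\sigma]]$ is a domain, $h\cdot\nabla\ell(m)=0$ for $h=v-v'$ or for
$h=v+v'$.

The coefficient of $\sigma^j$ in $1/\ell(\zeta)$ has weight $2j$. Its part of
degree $2j$ in $\zeta$ contains no moments, so it can be computed at
$\mu=\delta_0$, where $\ell(\zeta)=1+\sigma|\zeta|^2/4$. Since
$\theta\nabla\ell(m)=\frac\sigma2\mu[(m-\zeta)/\ell(\zeta)]$, the coefficient
of $\sigma^k$ in $\nabla\ell(m)$ is
\[
 -\frac1{2k}\Bigl(-\frac14\Bigr)^{k-1}\mu\bigl(|\zeta|^{2k-2}\zeta\bigr)
 +(\text{a vector with entries in }\F_{k-1}).
\]
For $k\ge2$ the entries of these vectors are jointly algebraically
independent. The vectors therefore span $\C^d$, and $h=0$. \qed

\section{Global recovery of the formation and the law}\label{sec:global}
\begin{theorem}[Identifiability dichotomy]\label{thm:main}
Let $\phi$ be a law on $M=\R^d$ or $M=\Sph^d$, with $d\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
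\item Suppose that $M=\R^d$ and $\phi$ is constant. For $n\ge3$, every
configuration with distinct pairwise distances shares its entire series of
diagrams $D_0$ with infinitely many noncongruent configurations.
\item In every other case there is an $n_0$, depending only on $M$ and
$\phi/\phi(0)$, such that for every $n\ge n_0$ the pair $(\phi,x)$ is
identifiable for all $x$ in an open dense full-measure subset of
$\mathcal B_n(\phi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The flow multiplies all distances by $e^{-\lambda t}$, so the first
diagram determines the others. Move a leaf of the MST slightly on the sphere
centered at its neighbor. The MST and its lengths do not change, while the
distance from the leaf to a third point takes infinitely many values.

(b) Take $K$ from Theorem~\ref{thm:probe}. Let $N_0=\binom{2K+d}d-1$ be the
number of moments of degrees $1,\ldots,2K$, and put
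\[
 N=2N_0+K,\qquad n_0=(2N\Delta+1)(\Delta+1)+1.
\]
Let $n\ge n_0$, and let $z\in(\R^d)^n$ have algebraically independent
coordinates over $\Bbbk$. Such configurations are dense. By
Proposition~\ref{prop:reduce}, it suffices to show that any $K$-match from
$(a,z)$ to any $(b,z')$ is trivial. Write $\mu=\mu_z$ and $\mu'=\mu_{z'}$. By
\eqref{eq:link}, matched edges $e=\{i,j\}$ and $e'=\{i',j'\}$ satisfy
\begin{equation}\label{eq:edge}
 P_k^a(z_i,z_j;\mu)=P_k^b(z'_{i'},z'_{j'};\mu')\qquad(0\le k\le K).
\end{equation}

\paragraph{Step 1: every pair of $z$ is a generic pair of probes.}
Consider the map sending $n-2$ points of $\R^d$ to their $N_0$ power sums
$\sum_lz_l^\alpha$. The columns of its Jacobian are partial derivatives of
$\zeta\mapsto(\zeta^\alpha)_\alpha$ at those points. As $\zeta$ varies, such
derivatives span $\R^{N_0}$, because a nonconstant polynomial has nonzero
gradient. Since $n-2\ge N_0$, the map is a submersion somewhere, and the
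power sums are algebraically independent polynomials. Consequently, for all
$i\ne j$, Theorem~\ref{thm:probe} applies to $(z_i,z_j,\mu)$.

\paragraph{Step 2: most points of both shapes remain generic.}
Let $\F$ be the field of real numbers that are algebraic over the field
generated by $\Bbbk$, by $b_1,\ldots,b_K$, and by the moments of $\mu$ and
$\mu'$ of degree at most $2K$. Its transcendence degree over $\Bbbk$ is at
most $N$.

View \eqref{eq:edge} as a system in the unknowns $(z_i,z_j)$, with
coefficients in $\F(z'_{i'},z'_{j'})$. By Step~1 it has exactly two complex
solutions. Therefore
\begin{equation}\label{eq:alg}
 z_i,z_j\ \text{are algebraic over}\ \F(z'_{i'},z'_{j'}).
\end{equation}
Since $T$ spans all vertices,
\[
 \operatorname{trdeg}_\F\F(z')\ge\operatorname{trdeg}_\F\F(z)\ge nd-N.
\]
For each of $z$ and $z'$, choose a transcendence basis over $\F$ among its
coordinates. Call a vertex \emph{bad} if one of its coordinates is outside
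the basis. Each configuration has at most $N$ bad vertices.

Delete $e$ from $T$ whenever $e$ or $e'$ has a bad endpoint. At most
$2N\Delta$ edges are deleted, so some remaining component has more than
$\Delta+1$ vertices. It is not a star, and hence contains a path with three
edges. Label these edges $e_1=\{1,2\}$, $e_2=\{2,3\}$, and $e_3=\{3,4\}$.

\paragraph{Step 3: the path is matched to a path.}
For each $e_j$, the endpoints of $e_j$ and those of $e_j'$ both generate
fields of transcendence degree $2d$ over $\F$. By \eqref{eq:alg} these two
fields have the same algebraic closure. The same is then true for any subset
of the three edges. On either side, the transcendence degree is $d$ times the
number of vertices involved. Thus $e_1'$ meets $e_2'$, $e_2'$ meets $e_3'$,
and $e_1'$ is disjoint from $e_3'$. Relabel $z'$ so that $e_j'=e_j$ for
$j=1,2,3$.

\paragraph{Step 4: the middle edge produces an isometry.}
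Let $\Omega$ be the algebraic closure of $\F(z_1,\ldots,z_4)$ in $\R$. The
partial derivatives with respect to the coordinates of $z_i$, denoted
collectively by $\partial_i$, extend uniquely to commuting derivations of
$\Omega$ over $\F$. An element annihilated by all of them is algebraic over
$\F$, and so belongs to $\F$.

The point $z_2'$ is algebraic over both $\F(z_1,z_2)$ and $\F(z_2,z_3)$. It is
therefore annihilated by $\partial_i$ for $i\ne2$. Likewise $z_3'$ is
annihilated by $\partial_i$ for $i\ne3$. Let $J_2=\partial_2z_2'$ and
$J_3=\partial_3z_3'$ be the $d\times d$ Jacobian matrices. Equation
\eqref{eq:edge} with $k=0$ says $|z_2'-z_3'|^2=|z_2-z_3|^2$. Applying
$\partial_2$ and then $\partial_3$ gives
\begin{equation}\label{eq:jac}
 J_2^{\mathsf T}(z_2'-z_3')=z_2-z_3,\qquad J_2^{\mathsf T}J_3=\mathrm{Id}.
\end{equation}
Since $\partial_2J_3=0$, the second identity shows that $\partial_2J_2=0$.
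Hence $J_2$ has entries in $\F$. Applying $\partial_2$ to the first identity
now gives $J_2^{\mathsf T}J_2=\mathrm{Id}$. So $J_2=J_3$ is orthogonal, and
\eqref{eq:jac} gives
\[
 c:=z_2'-J_2z_2=z_3'-J_2z_3.
\]
All the derivations annihilate $c$. Thus $g(p)=J_2p+c$ is an isometry,
defined over $\F$, with $gz_2=z_2'$ and $gz_3=z_3'$.

\paragraph{Step 5: the isometry matches every edge.}
For the middle edge, \eqref{eq:edge} reads
$P_k^a(z_2,z_3;\mu)=P_k^b(gz_2,gz_3;\mu')$. This is a polynomial relation
over $\F$ among the coordinates of $z_2,z_3$, which are algebraically
independent over $\F$. It is therefore an identity:
\[
 P_k^a(p,q;\mu)=P_k^b(gp,gq;\mu')\qquad\text{for all }p,q
 \text{ and }0\le k\le K.
\]
Now let $e=\{i,j\}$ be any edge of $T$, deleted or not. This identity and
\eqref{eq:edge} give
\[
 P_k^a(g^{-1}z'_{i'},g^{-1}z'_{j'};\mu)=P_k^a(z_i,z_j;\mu)
 \qquad(0\le k\le K).
\]
By Step~1 and Theorem~\ref{thm:probe},
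$\{z'_{i'},z'_{j'}\}=\{gz_i,gz_j\}$. Hence $g$ carries the points of $z$ onto
those of $z'$ and each $e$ onto $e'$. The match is trivial.
\end{proof}

The flow of \cite{bailey} is \eqref{eq:flow} on $\Sph^2$ with $\phi\equiv n$.
Its normalized law is $1$ for every $n$, so Theorem~\ref{thm:main} applies.

\begin{corollary}[Homogeneous spherical consensus]
Let $d\ge2$ and let $n$ be sufficiently large. Under constant positive
coupling, the diagrams of almost every formation on $\Sph^d$, at any infinite
set of times, determine it modulo $O(d+1)$ and permutations. They also
determine the coupling gain and exclude every other analytic law.
\end{corollary}

\section{Recovery at every swarm size}\label{sec:alln}
In Section~\ref{sec:global}, a large swarm supplied many independent moments.
For a small swarm, the Taylor coefficients of the law can play that role.

\begin{theorem}[Generic laws]\label{thm:alln}
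Fix $M$ and $n\ge3$, and put $K=\nu^2+\nu$. There is a nonzero real
polynomial $R$ in $K$ variables with the following property. If $\phi$ is a
law with $R(a_1,\ldots,a_K)\ne0$, then $(\phi,x)$ is identifiable for all $x$
in an open dense full-measure subset of $\mathcal B_n(\phi)$. This remains
true when rivals may lie in any $\R^{d'}$ if $\kappa=0$, or in any
$\Sph^{d'}$ if $\kappa=1$.
\end{theorem}

\begin{proof}
Let $a_1,\ldots,a_K$ and the coordinates of $z\in(\R^d)^n$ be algebraically
independent over $\Q$. We show that every $K$-match from $(a,z)$ to $(b,z')$
is trivial, for $z'$ of any dimension and trees of any degree. Put $w=u(z)$
and $w'=u(z')$, and let $W,W'$ be the corresponding sums \eqref{eq:W}.

\paragraph{Step 1: an identity of exponential sums.}
Since $W'_{e'}(k)>0$, equation \eqref{eq:top} gives
$b_k\in\Q(w,w',a_1,\ldots,a_k)$ by induction. The vector $w'$ has $\nu$
entries. Hence at least $K-\nu=\nu^2$ indices $k\le K$ satisfy
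$a_k\notin\Q(z,w',a_1,\ldots,a_{k-1})$. For every tree edge $e$, the number
$a_kW_e(k)-b_kW'_{e'}(k)$ does lie in this field. Eliminating $b_k$ between
two tree edges $e,f$ shows that, at those indices,
\begin{equation}\label{eq:wedge}
 W_e(k)W'_{f'}(k)=W_f(k)W'_{e'}(k).
\end{equation}
The difference of the two sides is a real exponential sum in $k$ with at most
$\nu^2$ distinct positive bases. A nonzero sum of this kind has fewer than
$\nu^2$ real zeros, by Rolle's theorem. So \eqref{eq:wedge} is an identity.

\paragraph{Step 2: the ratio is a single exponential.}
Regard exponential sums as elements of the group ring $\R[\Lambda]$, where
$\Lambda\subset\R_{>0}$ is generated by the entries of $w$ and $w'$. The
polynomials $|z_i-z_j|^2$ are irreducible over $\Q$ and pairwise
nonproportional. The $w_f$ therefore freely generate a subgroup $\Lambda_0$,
and $\R[\Lambda_0]$ is the Laurent polynomial ring in the variables
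$X_f=(k\mapsto w_f^k)$. In these variables,
\begin{equation}\label{eq:linearform}
 W_e=4w_eX_e+\sum_{f\text{ adjacent to }e}(w_e+w_f-w_{e\triangle f})X_f,
\end{equation}
where $e\triangle f$ is the third side of the triangle on $e$ and $f$. All
displayed coefficients are nonzero.

For adjacent tree edges $e,f$, the minor of $(W_e,W_f)$ in the variables
$X_e,X_f$ is $16w_ew_f-(w_e+w_f-w_{e\triangle f})^2\ge12w_ew_f>0$. So $W_e$
and $W_f$ are coprime. Applying \eqref{eq:wedge} on each coset of $\Lambda_0$
gives $W'_{e'}=hW_e$ for some nonzero $h\in\R[\Lambda]$. By
\eqref{eq:wedge}, the same $h$ works for every tree edge.

Some real linear combination $W$ of the $W_e$, $e\in T$, contains all $\nu$
variables. The product $hW$ has at most $\nu$ terms, since its bases are
entries of $w'$. On the other hand, Newton polytopes add under
multiplication, and that of $W$ is a $(\nu-1)$-simplex. Every nonzero
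multiple of $W$ in $\R[\Lambda_0]$ therefore has at least $\nu$ terms. It
follows that $h$ is supported on one coset and that the exponents of $hW$ are
the vertices of a $(\nu-1)$-simplex.

Every Minkowski summand of a simplex, other than a point, is homothetic to it
\cite[\S15.1]{grunbaum}. Hence, up to a unit, $hW=\sum_fc_fX_f^j$ for an
integer $j\ge1$ and nonzero $c_f$. This form defines a smooth projective
hypersurface and $\nu\ge3$, so it is irreducible. Thus $j=1$ and
$h(k)=c\tau^k$. In particular there is a bijection $f\mapsto f^*$ of pairs
with $w'_{f^*}=\tau w_f$.

\paragraph{Step 3: recovering the labels.}
For each tree edge, $w_e=w'_{e'}=\tau w_f$ for some pair $f$. Applying this
to two distinct tree edges and using multiplicative independence gives
$\tau=1$. Then $e^*=e'$, and the coefficient of $X_e$ gives $c=1$.

Compare the remaining coefficients in \eqref{eq:linearform}. If $f$ is
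adjacent to a tree edge $e$, then $f^*$ is adjacent to $e'$ and
$(e\triangle f)^*=e'\triangle f^*$. Each pair has $2(n-2)$ adjacent pairs, so
nonadjacency to tree edges is preserved too. In a tree with at least two
edges, the maximal sets of mutually adjacent edges are the stars of the
internal vertices. Hence $e\mapsto e'$ is induced by a tree isomorphism.
Relabel so that $e'=e$.

Let $\{i,l\}$ be a pair outside $T$, and let $j$ follow $i$ on the tree path
to $l$. By induction on tree distance, $\{j,l\}^*=\{j,l\}$. The triangle rule
then gives $\{i,l\}^*=\{i,l\}$. So $w'=w$, and the match is trivial.

\paragraph{Step 4: removing algebraic independence.}
The pairs $(a,z)\in\R^K\times\Conf_n(\R^d)$ that admit a nontrivial $K$-match
form a semialgebraic set. We have shown that it has empty interior, so it
lies in the zero set of a nonzero polynomial $Q(a,z)$. Let $R(a)$ be a
nonzero coefficient of $Q$, viewed as a polynomial in $z$. If $R(a)\ne0$,
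the hypothesis of Proposition~\ref{prop:reduce} holds in its stronger form.
\end{proof}

\section{Finite sampling and stability}\label{sec:finite}
Let $\Theta$ be a compact box in a Euclidean space. Let $\psi_\eta$,
$\eta\in\Theta$, be distinct positive laws such that $\psi_\eta(u)$ is jointly
analytic near $\Theta\times I$. Write $d_B$ for bottleneck distance and
\[
 \df(x,y)=\min_{g,\pi}\max_i d_M(gx_i,y_{\pi(i)}),
\]
where $g$ ranges over all isometries of $M$ and $\pi$ over permutations.
Diagrams of configurations with collisions are defined by their MST lengths.

\begin{corollary}[Finitely many noisy diagrams]\label{cor:finite}
Let $\phi=\psi_{\eta_0}$, and let $x$ belong to the set $\mathcal U$
constructed for Theorem~\ref{thm:main}\textup{(b)} or
Theorem~\ref{thm:alln}. Let $t_1=0,t_2,t_3,\ldots$ be distinct nonnegative
times. There are an integer $J$ and constants $c,\gamma>0$ such that, for all
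$\eta\in\Theta$ and $y\in M^n$,
\[
 |\eta-\eta_0|+\df(x,y)\le c\,\eps^\gamma
 \quad\text{whenever}\quad
 \eps:=\max_{j\le J}d_B\bigl(D_0(x^\phi(t_j)),D_0(y^{\psi_\eta}(t_j))\bigr)\le1.
\]
\end{corollary}

\begin{proof}
The condition at $t_1=0$ bounds the diameter of $y$. After a translation we
may therefore restrict $y$ to a compact semianalytic set $\mathcal Y$. Call
$(\eta,y)\in\Theta\times\mathcal Y$ \emph{false} if $y$ is collision-free and
either $\eta\ne\eta_0$ or $y$ is not congruent to $x$.

For admissible trees $T_1,\ldots,T_J$ with ordered edges, let
$Z(T_1,\ldots,T_J)$ consist of the pairs $(\eta,y)$ such that, for every
$j\le J$, the lengths of $T_j$ in $y^{\psi_\eta}(t_j)$ are the sorted MST
lengths of $x^\phi(t_j)$. In squared chord lengths these are analytic
equations.

Suppose that for every $J$ some false pair has $\eps=0$. K\"onig's lemma gives
an infinite sequence $T_1,T_2,\ldots$ for which every $Z(T_1,\ldots,T_J)$
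contains a false pair. The ring of germs of analytic functions along a
compact semianalytic set is Noetherian \cite{frisch}, so this decreasing
sequence of sets stabilizes. A single false pair then imitates $(\phi,x)$ at
every $t_j$, contrary to Proposition~\ref{prop:reduce}.

Equality of the diagrams at time zero makes $y$ collision-free. Hence, for
some $J$, the function $|\eta-\eta_0|+\df(x,y)$ vanishes wherever $\eps$ does.
Both functions are continuous and subanalytic on the compact set
$\Theta\times\mathcal Y$. The \L ojasiewicz inequality
\cite[Theorem~6.4]{bm} gives the bound.
\end{proof}

Suppose that the $J$ diagrams are measured with bottleneck error at most
$\eps/2\le1/2$. Any model that fits the measurements at least as well as the
true one, in the maximum bottleneck distance, is then within $c\eps^\gamma$
of it. No initial guess for the formation is required.

\section{Discussion, obstructions, and scope}\label{sec:scope}
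\begin{proposition}[Symmetric nongeneric obstruction]\label{prop:sym}
Let $\phi(u)=\sum_kc_ku^k$ be a polynomial with positive coefficients, and
put $\psi(u)=\sum_k2c_ku^k/(1+2^k)$. In $\R^3$, a regular tetrahedron moving
under $\phi$ and a square of the same side moving under $\psi$ have equal
diagrams $D_0$ at all times.
\end{proposition}

\begin{proof}
Both figures shrink homothetically, and each MST consists of three sides. The
squared side satisfies $\dot u=-2\phi(u)u$ for the tetrahedron and
$\dot u=-(\psi(u)+\psi(2u))u$ for the square. These equations coincide.
\end{proof}

Thus a wrong law can compensate exactly for a wrong formation. The laws in
Proposition~\ref{prop:sym} have Zariski-dense jets, so genericity of the
formation cannot be dropped from Theorem~\ref{thm:alln}. Reflections preserve
all distances, so recovery up to the full isometry group is the most one can
ask, as noted in \cite{bailey}. Some rigidity of the law is also necessary. A
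merely smooth law can be changed at distances that the trajectory never
visits.

\paragraph{What is not proved.}
For a prescribed law, Theorem~\ref{thm:main} requires $n\ge n_0$. The integer
$K$ that defines $n_0$ comes from Hilbert's basis theorem, and we give no
numerical bound for it. We do not know whether $n_0=3$ works for every law in
part~(b). Theorem~\ref{thm:alln} confines the possible exceptions at each
size to a hypersurface of jets. The constants $J,c,\gamma$ in
Corollary~\ref{cor:finite} are likewise not explicit, and they depend on the
true model and the sampling times.

The argument uses identical agents, all-to-all interaction, and convergence
to consensus. Other interaction graphs, second-order models, and swarms that
settle into extended patterns would need a substitute for the expansion
\eqref{eq:poincare}.

\end{document}
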